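# Short proofs for the pseudo-inverse of a line graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-inverse of a graph is a root of a nearest line graph. Kandanaarachchi, Kilby and Ong show that it is stable when one edge is added to a line graph. They sort the possible changes of the root into four cases, and use this classification to bound the change in spectral radius. We give simpler proofs of both theorems. The main observation is that two roots have the same line graph once we delete one edge for each edited adjacency. With Whitney's theorem, this gives the spectral bounds in a few lines, without describing how the root changes. The description itself follows from three elementary lemmas, and it improves one of the spectral constants from 2 to 1.

## 1 Introduction

Adding a single edge to a line graph can produce a graph with no root. A natural remedy is to pass to a nearest line graph and take its root. Ehounou et al. (2020) use this approach to recover the topology of electrical networks, and Barth et al. (2025) study its complexity. Kandanaarachchi, Kilby and Ong (2025), cited below as KKO, call the resulting root a pseudo-inverse and ask how far it can be from the original root.

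Their answer has two parts. Theorem 3 of KKO lists four ways in which the root can change, and Theorem 6 bounds the change in spectral radius in each of them. The first theorem is assembled from seventeen lemmas. The second uses the first, nine more lemmas and eigenvector perturbation estimates.

We compare the two roots through the part they have in common. The only fact about line graphs that we import for the two theorems is Whitney's theorem, which KKO also use. The contributions are these:

1. We prove the spectral theorem directly. The proof does not use relocations, merges, splits or eigenvector estimates, and it also bounds the change of the root in Case IV.
2. We prove the four-case theorem from three lemmas. Only one of them needs a substantial case analysis. This also repairs the original argument, two of whose lemmas fail as stated.
3. We deduce that in Cases I–III the spectral radius of the root changes by at most 1.

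The spectral results are proved in the main text. The four-case theorem is sketched there and proved in Appendix A. Appendix B shows by example that the conventions we make explicit are necessary.

## 2 Background and Preliminaries

Graphs are finite and simple. Two edges *meet* if they have a common end. The line graph $L(G)$ has vertex set $E(G)$, and its adjacent pairs are the pairs that meet in $G$. We call $G$ a *root* of $L(G)$. A *claw* is a copy of $K_{1,3}$, not necessarily induced. A *paw* is a triangle with one pendant edge.

**Theorem 1 (Whitney 1932).** *Two connected graphs with at least one edge and with isomorphic line graphs are either isomorphic, or are $K_3$ and $K_{1,3}$.*

A line graph therefore determines its root up to isolated vertices and the choice between triangle and claw components. To make $L^{-1}$ well defined, **we disregard isolated vertices of roots and take the claw as the root of $K_3$**. We often use Theorem 1 in the following form.

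> **(W)** Graphs that have isomorphic line graphs and no triangle components are isomorphic, apart from isolated vertices.

**Definition 1 (Operations).** We write $G'=\mathrm{Relocate}_e(G)$ if $G'$ arises from $G$ by deleting one edge and adding one edge, that is, if $G-x\cong G'-y$ for some edges $x,y$. The operation $\mathrm{Merge}_v$ identifies two degree-1 vertices to form a degree-2 vertex, and $\mathrm{Split}_v$ is its inverse. We write $\mathrm{Merge}_v(G)+\mathrm{Split}_v(G)$ for the result of one merge and one split. The operations $\mathrm{Add}_e$ and $\mathrm{Del}_e$ add and delete one edge.

Let $\|F\|$ be the spectral radius of the adjacency matrix of $F$. It is the largest of the spectral radii of the components. If $X$ is a set of edges of $F$, regarded as a graph, then

$$\|F-X\|\le\|F\|\le\|F-X\|+\|X\|. \tag{1}$$

The first inequality is Perron–Frobenius monotonicity, and it is strict when $F$ is connected and $X\neq\emptyset$. The second is the triangle inequality. One edge has norm 1, and two edges have norm at most $\sqrt2$.

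## 3 A pseudo-inverse after one edge addition

**Definition 2 (Edge augmented $H$, after KKO).** Let $H=L(G)$, and let $\widetilde H=H+ab$ for non-adjacent vertices $a,b$ of $H$. Let $\hat H$ be a line graph on $V(H)$ that differs from $\widetilde H$ in as few pairs as possible. Its root $\hat G=L^\dagger(\widetilde H)$ is a *pseudo-inverse* of $\widetilde H$.

We regard $G$ and $\hat G$ as two graphs with the same edge set $V(H)$. Since $H$ is itself a candidate for $\hat H$, at most one pair of $\widetilde H$ is edited. So exactly one of the following holds:

- **I:** $\hat H=\widetilde H$.
- **II:** $\hat H=\widetilde H-cd$ and $\hat H\cong H$.
- **III:** $\hat H=\widetilde H-cd$ and $\hat H\not\cong H$.
- **IV:** $\hat H=\widetilde H+cd$.

In Cases II–IV, minimality implies that $\widetilde H$ is not a line graph.

### 3.1 The four cases

**Theorem 2 (KKO, Theorem 3).** *For edge augmented $H$, exactly one of the following holds.*

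- *Case I: $\hat H\cong\widetilde H$, $\hat H\not\cong H$, $\hat G\not\cong G$, $\hat G=L^{-1}(\widetilde H)$, and $\hat G$ is $\mathrm{Relocate}_e(G)$ or $\mathrm{Merge}_v(G)$.*
- *Case II: $\hat H=\mathrm{Del}_e(\widetilde H)$, $\hat H\cong H$ and $\hat G\cong G$.*
- *Case III: $\hat H=\mathrm{Del}_e(\widetilde H)=\mathrm{Relocate}_e(H)$, $\hat H\not\cong\widetilde H$, $\hat H\not\cong H$, $\hat G\not\cong G$, and $\hat G$ is $\mathrm{Relocate}_e(G)$ or $\mathrm{Merge}_v(G)+\mathrm{Split}_v(G)$.*
- *Case IV: $\hat H=\mathrm{Add}_e(\widetilde H)$, $\hat H\not\cong\widetilde H$, $\hat H\not\cong H$ and $\hat G\not\cong G$.*

*Proof sketch.* Only the descriptions of $\hat G$ in Cases I and III need an argument. If every edited pair contains $a$, then $G-a$ and $\hat G-a$ have the same line graph, and Whitney's theorem gives a relocation. If $ab$ and $cd$ are disjoint and each meets at a degree-2 vertex, then splitting those two vertices gives graphs with the same line graph. Otherwise we exhibit an edge to delete from each root. ∎

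The two lemmas below make this precise.

**Lemma 1 (Edits at one vertex).** *Suppose that $\hat H=\widetilde H$, or that $\widetilde H$ is not a line graph and $\hat H=\widetilde H-ad$ with $d\ne b$. Then $\hat G=\mathrm{Relocate}_e(G)$.*

**Lemma 2 (Disjoint edits).** *Suppose that $\widetilde H$ is not a line graph and $\hat H=\widetilde H-cd$, where $a,b,c,d$ are distinct. Then $\hat G$ is $\mathrm{Relocate}_e(G)$ or $\mathrm{Merge}_v(G)+\mathrm{Split}_v(G)$.*

### 3.2 Sensitivity of the spectral radius

Put $\Delta_G=\big|\|\hat G\|-\|G\|\big|$ and $\Delta_H=\big|\|\hat H\|-\|H\|\big|$. Cases I and IV below need a connectivity hypothesis, which KKO impose in their spectral lemmas. We only require it of $\widetilde H$.

**Theorem 3 (KKO, Theorem 6).** *Consider edge augmented $H$, with $\widetilde H$ connected in Cases I and IV. There are positive constants $C_G$, depending only on the roots, and $C_H,C$, depending only on $H$ and $\hat H$, such that:*

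- *Case I: $\Delta_G/C_G\le\Delta_H/C_H\le1$.*
- *Case II: $\Delta_H=\Delta_G=0$.*
- *Case III: $\Delta_H\le1$ and $\Delta_G\le2$.*
- *Case IV: $0<C\le\Delta_H\le2$.*

*Moreover, $\Delta_G<2$ in all four cases.*

*Proof.* The graphs $H$ and $\hat H$ differ in at most two pairs. Let $X$ consist of one member of each such pair. Then
$$L(G-X)=H-X=\hat H-X=L(\hat G-X).$$
By Theorem 1, corresponding components of $G-X$ and $\hat G-X$ are isomorphic, or are a triangle and a claw, whose norms are $2$ and $\sqrt3$. Hence $\|G-X\|$ and $\|\hat G-X\|$ differ by at most $2-\sqrt3$. By (1), restoring $X$ raises each norm by an amount in $[0,\sqrt2]$. Therefore
$$\Delta_G\le\sqrt2+2-\sqrt3<2 .$$

In Case I, (1) gives $0<\Delta_H\le1$, and we take $C_G=2$ and $C_H=\Delta_H$. Case II follows from (W). In Case III, both $\|H\|$ and $\|\hat H\|$ lie in $[\|\widetilde H\|-1,\|\widetilde H\|]$. In Case IV, (1) gives $0<\Delta_H\le\sqrt2$, and we take $C=\Delta_H$. ∎

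The content of Case I is that $\Delta_G$ is bounded and $0<\Delta_H\le 1$. The choice $C_H=\Delta_H$ loses nothing against KKO, whose derivation uses $C_H$ as both a lower and an upper bound for $\Delta_H$.

The proof above does not use Lemmas 1 and 2. With them we get a better constant.

**Corollary 1.** *In Cases I–III we have $\Delta_G\le1$. In particular, we may take $C_G=1$.*

*Proof.* It suffices to find a graph $G_0$ such that $\|G\|$ and $\|\hat G\|$ both lie in $[\|G_0\|,\|G_0\|+1]$. For a relocation, take $G_0=G-x\cong\hat G-y$ and apply (1).

Otherwise there is a graph $G_0$ that arises from each root by one split. It contains a copy of that root minus an edge, which gives the upper bound. For the lower bound, take a non-negative unit principal eigenvector of $G_0$, with entries $s,t$ at the two new leaves. Give the merged vertex the entry $\sqrt{s^2+t^2}$. The vector keeps its length, and the adjacency quadratic form does not decrease. ∎

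## 4 Conclusion

The spectral stability of the pseudo-inverse follows from Whitney's theorem after deleting at most two edges from each root. This argument uses the minimality of $\hat H$ only to count the edited pairs. The exact description of the new root in Case III also needs the fact that $\widetilde H$ is not a line graph.

## Appendix A Proof of Theorem 2

We repeatedly use the fact that an edge outside a triangle meets either none or two of its sides. This parity test is classical. It underlies the characterisation of line graphs by van Rooij and Wilf (1965) and the proof of Whitney's theorem by Jung (1966). Updating a root one line-graph vertex at a time is familiar from recognition algorithms such as that of Degiorgi and Simon (1995).

A set $Q$ of edges *hangs from* an edge $e$ of a graph $F$ if $Q$ is the edge set of a component of $F-e$ that contains exactly one end of $e$.

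**Lemma 3 (Exchange).** *Let $\hat H=\widetilde H-cd$. Suppose that $Q$ hangs from $e$ in both $G$ and $\hat G$, and that $Q\cup\{e\}$ contains exactly one of the pairs $ab$ and $cd$. Then $\widetilde H$ is a line graph.*

*Proof.* By symmetry, let the pair be $ab$. In $G$, replace the part $Q$ by its copy from $\hat G$, attached to the same end of $e$. Pairs inside $Q\cup\{e\}$ now meet as in $\hat G$, and all other pairs meet as in $G$. The resulting line graph is $\widetilde H$. ∎

### A.1 Cases I and III: edits at one vertex

*Proof of Lemma 1.* The graphs $G-a$ and $\hat G-a$ have the same line graph. By Theorem 1 we are done, unless some triple $T$ is a triangle component of $F-a$ and a claw component of $F'-a$, where $\{F,F'\}=\{G,\hat G\}$. As $F$ has no triangle component, $T$ hangs from $a$ in $F$, and $a$ meets two of its members. At most one of these meetings is lost in $F'$. So every such triple meets $a$ in both graphs.

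Suppose that both ends of $a$ lie on $T$ in $F'$. Then $T\cup\{a\}$ is a paw component of $F'$, so $T$ is the only such triple. Deleting the pendant edge of this paw from $F'$ gives a graph isomorphic to $F-a$, as required.

Otherwise $T$ hangs from $a$ in both graphs, and $a$ meets one or three of its members in $F'$. By parity, $T\cup\{a\}$ contains exactly one edited pair. Lemma 3 then rules out $\hat H=\widetilde H-ad$, so $\hat H=\widetilde H$ and $b\in T$. Replacing $T$ in $G$ by its copy from $\hat G$ gives a root of $\hat H$, which is $\hat G$ by (W). This replacement is a relocation, because a triangle and a claw, each with a marked vertex, have a marked two-edge path in common. ∎

### A.2 Case III: disjoint edits

*Proof of Lemma 2.* The edges $c,d$ meet only in $G$, say at $v$. The edges $a,b$ meet only in $\hat G$, say at $\hat v$. Every other pair meets in both graphs or in neither. The hypotheses are symmetric under $a\leftrightarrow b$, under $c\leftrightarrow d$, and under $(G,a,b)\leftrightarrow(\hat G,c,d)$.

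Suppose first that $v$ and $\hat v$ have degree 2. Splitting them gives two roots of $\widetilde H-ab-cd$, which are isomorphic by (W). So $\hat G$ arises from $G$ by a split and a merge. If the merge uses a leaf created by the split, the net effect is a relocation. Otherwise the two operations act on different vertices of $G$.

We may now assume that $\deg v\ge3$, and we show that $\hat G$ is a relocation of $G$. We use three observations.

**(a)** Every edge at $v$ other than $c,d$ joins an end of $c$ to an end of $d$ in $\hat G$.

**(b)** We are done if $a$ and $c$ are *twins*, meaning that they have the same neighbours in $\widetilde H$ apart from each other. Indeed, exchanging these two labels in $G$ gives a root of $\widetilde H-cb$, and Lemma 1 applies to the pairs $cb,cd$.

**(c)** Call a triple $T$ *twisted* if it is a triangle in one root and a claw in the other. A *chord* of $T$ is an edge joining two of the three outer vertices of that claw. By parity, an edge outside $T$ that meets $T$, and meets the same members of $T$ in both roots, is a chord.

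**Step 1: $\deg v=3$, and the third edge $f$ at $v$ lies in triangles $\{c,f,g\}$ and $\{d,f,h\}$ of $G$.**

In $\hat G$ write $f=pq$, with $p$ on $c$ and $q$ on $d$. The edge $g$ meets $f$ but not $d$, so it is at $p$. Likewise $h$ is at $q$, and $g,h$ meet at a third vertex $r$.

If $c$ and $d$ were both pendant in $\hat G$, merging their leaves would give a root of $\widetilde H$. So, by symmetry, some edge $x\neq c$ contains the end of $c$ other than $p$. In $G$ the edge $x$ meets $c$ away from $v$, so it meets $g$. In $\hat G$ it therefore ends at $r$, and meets $h$ but not $d$. In $G$, an edge other than $g$ that meets $c$ but not $d$ cannot meet $h$. Hence $\{x,h\}=\{a,b\}$.

This shows that $x$ is unique. It also shows that $d$ is pendant in $\hat G$, since otherwise the same argument would give $g\in\{a,b\}$. As $f\notin\{a,b\}$, any edge at $p$ other than $c,f$ forms a triangle with them in $G$, and so equals $g$. Similarly, the only edges at $q$ are $d,f,h$. Thus $d$ and $f$ meet nothing outside $\{c,d,f,g,h\}$. The same holds for $h$ in $G$, where each end of $h$ lies on $d$ or $f$. Both $c$ and $h$ therefore have neighbourhood $\{d,f,g,x\}$ in $\widetilde H$, and (b) applies.

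**Step 2: one of $a,b$, say $a$, is at $v$.**

In $\hat G$ write $a=pq$, with $p$ on $c$ and $q$ on $d$. Exchanging $c$ and $d$ if necessary, we may assume that $b$ is at $p$. This configuration is symmetric under $(G,a,b,v)\leftrightarrow(\hat G,c,d,p)$. By (b) and this symmetry, we may assume that some $x\notin\{a,b,c,d\}$ meets $a$ but not $c$.

Then $T=\{a,d,x\}$ is a claw at $q$ in $\hat G$ and a triangle in $G$. By (c), every outside edge that meets $T$ is $b$, $c$ or a chord. The edge $b$ misses $d$ and $x$. Otherwise it would meet both by parity in $G$, and would be parallel to $a$ in $\hat G$.

*Suppose that $v$ has a fourth edge $m$.* It is the chord of $T$ meeting $a$ and $d$, so it is at $p$ in $\hat G$. Hence $U=\{b,c,m\}$ is a claw in $\hat G$ and a triangle in $G$. The claws $T$ and $U$ share only the two ends of $m$, one of which is the centre of $U$. Any other chord of $T$ would meet $U$, and so be a chord of $U$ too. This is impossible, since the claws have only one common outer vertex. So the component of $a$ consists of $T\cup U$ and possibly a chord $y$ of $U$ that meets only $b$ and $c$.

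If $y$ exists, then in both roots this component is two triangles sharing a vertex, with a pendant edge at another vertex. If $y$ does not exist, then in both roots deleting $x$ from it leaves a triangle with two pendant edges at one vertex. The other components agree by (W), so we have a relocation.

*Suppose instead that $\deg v=3$.* A fourth edge at $p$ would form a triangle with $a,c$ in $G$, which is Step 1. So let $\deg p=3$. The only possible chord of $T$ is then an edge $s$ meeting $d$ and $x$. Let $Q$ be $T$ together with $s$, if $s$ exists. The set $Q$ hangs from $c$ in $G$, and $Q\setminus\{a\}$ hangs from $a$ in $\hat G$.

Put $z=s$ if $s$ exists, and $z=x$ otherwise. The part $Q\setminus\{z\}$ at $v$ in $G$ has the same shape as the part $Q\setminus\{a\}$ at $q$ in $\hat G$. Both are triangles in the first case, and both are pairs of pendant edges in the second. Hence
$$L(G-z)\cong\widetilde H/ac,$$
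where $\widetilde H/ac$ is the simple graph obtained by contracting the edge $ac$.

If some edge outside $\{a,b,c,d\}$ meets $c$ but not $a$, symmetry gives an edge $z'$ with $L(\hat G-z')\cong\widetilde H/ac$. If there is no such edge, $z'=c$ has this property. In each root, the remaining edges of the affected component stay connected and number at least four. So (W) gives $G-z\cong\hat G-z'$.

**Step 3: neither $a$ nor $b$ is at $v$, and $\deg v\ge4$.**

Take two further edges $f,g$ at $v$. By (a) and symmetry, we may assume that they meet in $\hat G$ at an end of $c$. Then $T=\{d,f,g\}$ is a triangle in $\hat G$ and a claw in $G$. Let $Q$ consist of $T$ and its chords. By (c), $Q$ hangs from $c$ in $G$, and no chord meets $c$.

If $a,b\notin Q$, then $Q$ also hangs from $c$ in $\hat G$, contrary to Lemma 3. Any two chords meet in $G$, so we may assume that $a$ is a chord and $b\notin Q$. Since $a$ misses $c$ in $\hat G$, it meets $d$ and, say, $f$. In $\hat G$, a second chord would meet $a$ at its end off the triangle, and would meet $b$ there. But $b$ misses $Q$ in $G$. Hence $Q=\{a,d,f,g\}$.

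In each of $G-g$ and $\hat G-a$, what remains of $Q$ is a triangle hanging from $c$. These graphs therefore have isomorphic line graphs. Neither deletion creates a triangle component, since $g$ is pendant in $G$ and $b$ is pendant in $\hat G-a$. So (W) applies.

**Step 4: neither $a$ nor $b$ is at $v$, and $\deg v=3$.**

Let $f$ be the third edge at $v$, and write $f=pq$ in $\hat G$, with $p$ on $c$ and $q$ on $d$. A further edge at $p$ forms a triangle with $c,f$ in $G$, so there is at most one. The same holds at $q$, with $d$ in place of $c$. By Step 1 and symmetry, we may assume that $\deg q=2$. If also $\deg p=2$, moving the end of $c$ from $p$ to $q$ would give a root of $\widetilde H$. So there is a third edge $g$ at $p$, and $T=\{c,f,g\}$ is twisted.

Suppose that $g\notin\{a,b\}$. As $\deg q=2$, (c) shows that $T$ meets only $d$ and at most one chord. Then $T$, together with this chord if it exists, hangs from $d$ in both roots, contrary to Lemma 3.

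So let $g=a$. In $G$ the common vertex of $a$ and $f$ has degree 2. Hence $a$ and $c$ have the same neighbours in $H$, apart from $d$ and each other. Renaming $a$ as $c$ is therefore an isomorphism from $H-c$ to $\hat H-a$.

It remains to exclude triangle components. In $G-c$, the affected component stays connected and contains the disjoint edges $a,d$. A triangle component of $\hat G-a$ would have two edges meeting $a$. One of them is not $b$, and so equals or meets $c$. The component would then contain $c,f,d$, which do not form a triangle. So (W) gives $G-c\cong\hat G-a$.

Steps 2–4 cover all possibilities with $\deg v\ge3$. ∎

### A.3 Assembling the proof of Theorem 2

We saw after Definition 2 that Cases I–IV are exhaustive and mutually exclusive. The stated non-isomorphisms among $H,\widetilde H,\hat H$ follow by counting edges, or from the definition of Case III. Whenever $\hat H\not\cong H$, we also have $\hat G\not\cong G$.

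In Case I, $\hat G=L^{-1}(\widetilde H)$ and Lemma 1 applies. (A merge is a relocation that leaves a vertex isolated.) In Case II, (W) gives $\hat G\cong G$. In Case III we have $cd\ne ab$, so $\hat H=\mathrm{Relocate}_e(H)$. Lemma 1 applies if the two pairs intersect, and Lemma 2 applies if they do not. Case IV asserts nothing further. ∎

## Appendix B Examples

Here $P_n$ is the path on $n$ vertices, and $\cup$ denotes disjoint union.

**Isolated vertices must be disregarded.** If $G$ is the paw, then $H$ is $K_4$ minus an edge, $\widetilde H=K_4$ and $\hat G=K_{1,4}$. The relocated edge needs a fifth vertex. This change is neither a merge nor the "triangle closing" of KKO, so it also contradicts their Lemma 2.

**The root of $K_3$ must be fixed.** Let $G=K_3\cup K_3$, and join the two triangles of $H$ by an edge. The result is the line graph of a tree, which no single relocation or merge produces from $G$.

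**Theorem 3 needs connectivity in Cases I and IV.** Let $G=K_{1,4}\cup Y$, where $Y$ is a claw with one edge subdivided. Merging two leaves at distance 3 turns $Y$ into a paw. This is Case I with $\Delta_H=0<\Delta_G$. For Case IV, take $H=K_4\cup P_3\cup K_1$ and $\widetilde H=K_4\cup K_{1,3}$, and let $\hat H$ be the union of $K_4$ and a paw. Then $\Delta_H=0$.

**Case III needs $\widetilde H$ not to be a line graph.** Let $G_1=C_4\cup C_5$, and let $G_2$ be the union of a paw and $P_6$. Their line graphs differ by one edge relocation. One relocation cannot destroy both cycles of $G_1$, and merges and splits cannot create a vertex of degree 3. So Lemma 3 of KKO, which omits this hypothesis, fails as stated.
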